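# Integer Optima of the Assignment Formulation for Discrete Lotsizing with Nonnegative Costs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the assignment formulation of Kuik, Salomon, Van Hoesel and Van Wassenhove for the single item Discrete Lotsizing and Scheduling Problem (DLSP). Suppose that setup costs are nonnegative and that postponing production never raises holding costs. We give a short proof that this linear program has an all-integer optimal solution. If, in addition, no period has both a free setup and free storage, then every extremal optimal solution is all-integer. The original theorem asserts the second conclusion without such a proviso, and we show by example that it is false in that form. Its assumption that setup costs are non-increasing, on the other hand, is not needed. The proof uses neither batch decompositions nor network flows. Under the original cost assumptions we also give a short derivation of the $O(T+N\log N)$ time bound for $T$ periods and $N$ unit demands.

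**Keywords:** Lot Sizing, Linear Programming, Integral Polyhedra, Dynamic Programming.

## 1 Introduction

In the single item Discrete Lotsizing and Scheduling Problem (DLSP), a machine either produces one unit or stands idle in each of the periods $1,\dots,T$. Demands $d_t\in\{0,1\}$ must be met on time. Starting a run of production in period $t$ costs $S_t$, and keeping a unit in stock at the end of period $t$ costs $h_t$. With production variables $y_t$, inventory variables $I_t$ and $y_0=I_0=0$, the problem reads:

**DLSP:**

$$Z_{DLSP}=\min \sum_{t=1}^T \bigl(S_t\max\{0,y_t-y_{t-1}\}+h_tI_t\bigr) \tag{1}$$

subject to

$$I_t=I_{t-1}+y_t-d_t,\qquad I_t\ge 0,\qquad y_t\in\{0,1\}\qquad\text{for } t=1,\dots,T. \tag{2}$$

Fleischmann [3] treats the multi-item problem by branch and bound. For a single item, Kuik, Salomon, Van Hoesel and Van Wassenhove [8] introduce a linear program of assignment type, called RDLSP. Their main theorem (Theorem 1 of [8]) says that all its extremal optimal solutions are integer under sign and monotonicity assumptions on the costs. Their proof splits a fractional solution into weighted batches and shows that the weights form a network flow. It then applies the integrality of minimum cost flows and lifts a decomposition of the flow back to RDLSP.

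Van Hoesel and Kolen [5] prove a formulation with split variables to be tight by turning it into a shortest path problem. Van Eijl and Van Hoesel [2] give a partial linear description that suffices for Wagner–Whitin costs. We have not seen the full texts of [2], [5] or of the journal version [6] of [8]. Our comparison of proofs, and our correction, refer to the text of [8].

Our proof has two steps. First, once the capacity restrictions are dropped, a greedy rule shows that every extreme point is binary. Second, postponing each unit until its predecessor is finished restores capacity at no extra cost. Only elementary facts about extreme points and faces are used.

The ingredients have precedents. The flow network of [8] already ignores capacity, and Pochet and Wolsey [10] use integral relaxations that are exact when late production is favourable. Without capacities, RDLSP resembles the labeling relaxation of Kleinberg and Tardos [7] on a path, and relaxations of that kind are known to be exact on trees (see Chekuri et al. [1]). Our greedy rule is a deterministic form of the maximal coupling of two probability distributions. None of these results is invoked in the proof.

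In Section 2 we state RDLSP and study it without capacities. Section 3 contains the main theorem and the example showing that the statement in [8] needs a proviso. Section 4 treats the dynamic programming results of [8], and Section 5 concludes.

## 2 The Polyhedron without Capacity Restrictions

Let $t_1<\dots<t_N$, with $N\ge1$, be the periods in which demand equals one. We call $t_n$ the *deadline* of unit $n$. For $1\le n\le N$ and $1\le s\le t_n$, the variable $z_{s,n}$ is the fraction of unit $n$ produced in period $s$, and $u_{s,n}$ is the corresponding setup variable.

The cost of holding unit $n$ from period $s$ until its deadline is denoted by $c_{s,n}$. In DLSP we have $c_{s,n}=h_s+\dots+h_{t_n-1}$, but Theorem 1 does not need this additive form. In the notation of [8], these quantities are $z_{s,t_n}$, $u_{s,t_n}$ and $h_{s,t_n-1}$.

**Definition.** For a vector $z$, put
$$\delta_{s,n}(z)=z_{s,n}-z_{s-1,n-1},$$
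where a variable with indices out of range is read as zero.

With this convention the two families of setup restrictions in [8] become one, and the linear program is:

**RDLSP:**

$$Z_{RDLSP}=\min\sum_{n=1}^N\sum_{s=1}^{t_n}\bigl(S_su_{s,n}+c_{s,n}z_{s,n}\bigr) \tag{3}$$

subject to

$$\sum_{s=1}^{t_n}z_{s,n}=1\qquad\text{for } n=1,\dots,N, \tag{4}$$

$$z_{s,n}\ge0,\qquad 0\le u_{s,n}\le1,\qquad u_{s,n}\ge\delta_{s,n}(z)\qquad\text{for all } (s,n), \tag{5}$$

$$\sum_{n:\,t_n\ge s}z_{s,n}\le1\qquad\text{for } s=1,\dots,T. \tag{6}$$

**Definition.** Let $\mathcal P$ be the polytope given by (4)–(6). Let $\mathcal Q\supseteq\mathcal P$ be the polytope given by (4) and (5) alone.

**Proposition 1** *Every extreme point of $\mathcal Q$ is binary.*

**Proof.** Let $(z,u)$ be an extreme point. It is the only point that satisfies all its tight restrictions with equality, so it suffices to find a binary point that does so too.

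Write $\delta=\delta(z)$. Since $t_{n-1}<t_n$, equations (4) give $\sum_s\delta_{s,n}=0$ for $n\ge2$. Choose $s_1$ with $z_{s_1,1}>0$, and for $n=2,\dots,N$ apply the following rule.

- *Continue:* if $\delta_{s_{n-1}+1,n}\ge0$, put $s_n=s_{n-1}+1$.
- *Restart:* otherwise choose $s_n$ with $\delta_{s_n,n}>0$. Such a period exists because $\sum_s\delta_{s,n}=0$.

By induction, $z_{s_n,n}>0$ for every $n$. Let $z'$ be the binary vector with ones at the positions $(s_n,n)$. Then $z'$ is zero wherever $z$ is zero. Hence, by (4), it is one wherever $z$ is one.

Write $\delta'=\delta(z')$. We have
$$\delta'_{s,n}=1\ \Rightarrow\ \delta_{s,n}>0,\qquad\qquad \delta'_{s,n}=-1\ \Rightarrow\ \delta_{s,n}<0. \tag{7}$$
For $n=1$ this is the choice of $s_1$. If the rule continues at $n$, all $\delta'_{s,n}$ vanish. If it restarts, the only nonzero values are $+1$ at $s=s_n$ and $-1$ at $s=s_{n-1}+1$, and (7) is the rule itself.

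Put $u'_{s,n}=1$ if $\delta'_{s,n}=1$ or $u_{s,n}=1$, and $u'_{s,n}=0$ otherwise. The point $(z',u')$ satisfies (4), and it preserves the tight bounds $z_{s,n}=0$ and $u_{s,n}=1$. Three kinds of tight restriction remain.

- If $u_{s,n}=0$, then $\delta_{s,n}\le0$. So $\delta'_{s,n}\ne1$ by (7), and $u'_{s,n}=0$.
- If $u_{s,n}=\delta_{s,n}<1$, then $\delta_{s,n}\ge0$. So $\delta'_{s,n}\in\{0,1\}$ by (7), and $u'_{s,n}=\delta'_{s,n}$.
- If $u_{s,n}=\delta_{s,n}=1$, then $z_{s,n}=1$ and $z_{s-1,n-1}=0$. The same holds for $z'$, so $u'_{s,n}=\delta'_{s,n}=1$.

Hence $(z,u)=(z',u')$. $\square$

## 3 Integer Optimal Solutions of RDLSP

In this section we restore the capacity restrictions (6).

**Assumption 1**

(a) $S_s\ge0$ for all $s$.

(b) $c_{s,n}$ is non-increasing in $s$ for each $n$.

This is Assumption 1 of [8] without the requirement that $S_s$ be non-increasing.

**Definition.** A *schedule* is a sequence of periods $r_1<\dots<r_N$ with $r_n\le t_n$ for all $n$. Unit $n$ *starts a batch* if $n=1$ or $r_n>r_{n-1}+1$. We identify the schedule with the following binary point of $\mathcal P$: $z_{r_n,n}=1$ for all $n$, $u_{r_n,n}=1$ for the units that start a batch, and all other variables are zero.

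**Theorem 1** *Under Assumption 1 the following assertions hold.*

*a. RDLSP has an all-integer extremal optimal solution, which can be taken to be a schedule.*

*b. Every extremal optimal solution of RDLSP is all-integer, provided that*
$$S_s+c_{s,n}-c_{s+1,n}>0\qquad\text{for all } n \text{ and } 1\le s<t_n. \tag{8}$$

Given Assumption 1, condition (8) holds whenever setup costs are positive, and also whenever $c_{s,n}$ is strictly decreasing in $s$. For the costs of DLSP it excludes only periods $s<t_N$ with $S_s=h_s=0$.

**Proof.** Let $Z$ be the minimum of the objective (3) over $\mathcal Q$, and let $\mathcal F$ be the face of $\mathcal Q$ on which it is attained. Take any extreme point $(z,u)$ of $\mathcal F$. By Proposition 1 it is binary, so each unit $n$ is produced in a single period $s_n$. Put
$$r_1=s_1,\qquad r_n=\max\{s_n,\ r_{n-1}+1\}\quad\text{for } n=2,\dots,N. \tag{9}$$

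**Step A:** The sequence $r$ is strictly increasing. Since $t_{n-1}+1\le t_n$, induction gives $s_n\le r_n\le t_n$. So $r$ is a schedule, and no unit has a higher holding cost in $r$ than in $(z,u)$.

If unit $n$ starts a batch of $r$, then $r_n=s_n$, and either $n=1$ or $s_n>r_{n-1}+1\ge s_{n-1}+1$. In both cases (5) forces $u_{s_n,n}=1$. Every setup of $r$ is therefore already paid for in $(z,u)$, and $r$ costs at most $Z$.

As $r\in\mathcal P\subseteq\mathcal Q$, it follows that $Z_{RDLSP}=Z$ and that $r$ is optimal. It is extremal because it is binary and $\mathcal P$ lies in the unit cube. This proves a.

**Step B:** Assume (8), and suppose that $s_n\le s_{n-1}$ for some $n\ge2$. Then $u_{s_n,n}=1$ by (5), while $r_n>s_n$ by (9). Passing to $r$ removes this setup and postpones unit $n$, which saves at least
$$S_{s_n}+c_{s_n,n}-c_{s_n+1,n}>0.$$
This contradicts the minimality of $Z$. Hence $s_1<\dots<s_N$, and $(z,u)$ satisfies (6).

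Thus all extreme points of $\mathcal F$ lie in $\mathcal P$. So $\mathcal F\subseteq\mathcal P$, and $\mathcal F$ is exactly the set of optimal solutions of RDLSP. An extremal optimal solution is then an extreme point of $\mathcal F$, and is binary. $\square$

**Corollary 1** *If $S_t,h_t\ge0$ for all $t$ and $c_{s,n}=h_s+\dots+h_{t_n-1}$, then $Z_{RDLSP}=Z_{DLSP}$.*

**Proof.** In DLSP, cancelling all production after the $N$-th unit preserves feasibility and does not raise the cost. The solutions that produce exactly $N$ units are the schedules, and on these (1) and (3) agree. Now apply Theorem 1a. $\square$

**Remark.** Theorem 1 of [8] states the conclusion of part b without condition (8). That statement is false, even with the non-increasing setup costs assumed there.

Take $T=4$ and deadlines $t_1=3$, $t_2=4$. Let $S_1=h_1=1$, and $S_t=h_t=0$ for $t\ge2$. Put
$$z_{2,1}=z_{3,1}=z_{2,2}=z_{4,2}=\tfrac12,\qquad u_{2,1}=u_{3,1}=u_{2,2}=1,$$
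with all other variables zero. This point lies in $\mathcal P$ and has cost zero, so it is optimal. Its integer coordinates are fixed by tight bounds. For the other four, equations (4), the capacity restriction of period 2 and the tight restriction $u_{4,2}\ge\delta_{4,2}(z)$ give
$$z_{2,1}+z_{3,1}=1,\qquad z_{2,2}+z_{4,2}=1,\qquad z_{2,1}+z_{2,2}=1,\qquad z_{4,2}=z_{3,1}.$$
This system has a unique solution, so the point is a fractional extremal optimal solution.

The point is the midpoint of two binary points of $\mathcal Q$, with production periods $(2,2)$ and $(3,4)$. The first of these violates (6). Step C of the proof in [8] overlooks this possibility when it takes the components of a decomposition to be feasible for RDLSP.

## 4 The Dynamic Programming Bound

For completeness we give short proofs of Theorems 2 and 3 of [8]. Here we use the original assumptions: $S_t$ is nonnegative and non-increasing, and holding costs are additive with $h_t\ge0$.

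The methods in this section are standard. Recursions of the type below are studied by Galil and Giancarlo [4]. The data structure is the Li Chao tree [9], which replaces the dominance sets and reversal periods of [8].

**Theorem 2 (Zero-Switch property)** *Under the assumptions of this section, some optimal schedule starts every batch at the deadline of its first unit.*

**Proof.** Take an optimal schedule with $\sum_n r_n$ maximal. Suppose that a batch starts with unit $n$ and that $r_n<t_n$. Move the whole batch one period later. Each of its units $k$ is still on time, because $r_k+1\le t_n+(k-n)\le t_k$. It does not overlap the next batch, from which an idle period separated it. Neither holding nor setup costs increase, which contradicts maximality. $\square$

Put $p_s=h_s+\dots+h_T$, and $G(x)=\sum_{s=1}^{x-1}p_s$ for $1\le x\le T+1$. Since $c_{s,n}=p_s-p_{t_n}$, charging $p_s$ for production in period $s$ changes the cost of every schedule by the same constant $\sum_n p_{t_n}$. With these charges the optimal cost is $C_1$, where $C_{N+1}=0$ and
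$$C_n=S_{t_n}-G(t_n)+\min_{n<m\le N+1}f_m(n),\qquad f_m(n)=C_m+G(t_n-n+m). \tag{10}$$

Indeed, choosing $m$ means producing units $n,\dots,m-1$ consecutively from period $t_n$. These units are on time and are finished by period $t_{m-1}$. Every sequence of choices therefore gives a schedule, whose cost is at most the amount charged in (10). The schedule of Theorem 2 is charged exactly its cost.

**Theorem 3** *Under the assumptions of this section, DLSP can be solved in $O(T+N\log N)$ arithmetic operations and comparisons.*

**Proof.** Tabulate $p$, $G$ and the deadlines in $O(T)$ time. The numbers $t_n-n$ are non-decreasing and lie between $0$ and $T-N$. So, once $C_m$ is known, $f_m$ is defined on all of $\{1,\dots,N\}$ and can be evaluated in constant time. For $m<m'$ the difference
$$f_{m'}(n)-f_m(n)=C_{m'}-C_m+\sum_{j=m}^{m'-1}p_{t_n-n+j} \tag{11}$$
is non-increasing in $n$, because $p$ is non-increasing.

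Take a balanced binary search tree with nodes $1,\dots,N$, in which each node stores at most one function. To insert a function, start at the root. An empty node stores the arriving function. An occupied node $k$ compares the stored and the arriving function at $k$, and keeps one with the smaller value. The other function moves to the right child if it has the larger index, and to the left child otherwise. If that child does not exist, the function is discarded.

By (11), the function kept is at most the other one at $k$ and at all nodes on the side not taken. Hence, for every $n$, the minimum at $n$ of all inserted functions is always attained by a function stored on the path from the root to $n$. Insertion and evaluation of this minimum each take $O(1+\log N)$ time.

For $n=N,\dots,1$, insert $f_{n+1}$ and then compute $C_n$ from (10). The minimizing indices give an optimal schedule. $\square$

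## 5 Summary and Conclusions

Without its capacity restrictions, the assignment formulation of DLSP has only binary extreme points. Under Assumption 1, the postponement (9) turns an optimal one into a schedule at no extra cost, so RDLSP has an all-integer optimum. Under the further condition (8), repairing a violation of capacity yields a strict saving, so every extremal optimum is all-integer. This last conclusion can fail when (8) is omitted. Monotonicity of the setup costs is used only for the Zero-Switch property and the algorithm based on it.

A natural question is whether the same two steps extend to formulations with setup times.
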